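\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Tl}{T^*_{\mathrm{lin}}}
\newcommand{\Tu}{T^*_{\mathrm{unc}}}

\title{Asymptotically Optimal Delay of Heavily Loaded Shared Caches with Arbitrary File Popularity and Linear Prefetching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the average delivery time of a broadcast network in which $\Lambda$ caches of size $M$ are shared by users who request files independently, according to an arbitrary popularity distribution on $N$ files. The main result is a converse that holds for every linear cache placement, including placements that code across files, and for every delivery scheme. For equally loaded caches, it bounds the delay from below by an explicit water-filling function evaluated at memory $M+(N-M)/(\Lambda+1)$. Two schemes approach the same function at memory $M$. This determines the optimal delay under linear placement within a factor $1+o(1)$ in two regimes, specified in the text, in which the caches are heavily loaded and jointly hold many copies of the library.

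Under uncoded placement, the optimal average delay is also found for any fixed number of caches and any association profile, up to an additive term of the order of the square root of the number of requests. Over i.i.d.\ continuous fading with perfect channel knowledge, $N_0$ antennas divide all these bounds by $N_0$, at the cost of an additive $1$ in the upper bounds.
\end{abstract}

\section{Introduction}
A cache in a small cell serves many users. Their requests are random, some files are far more popular than others, and the same file is requested in many cells at once. We ask what the best average delivery time of such a network is, and whether coding the cache contents can improve it.

\subsection{Coded Caching with Non-Uniform Popularity}
Coded caching was introduced in \cite{MN}. For users with their own caches and uncoded placement, the optimal delay is known exactly, both for worst-case and for uniformly distributed demands \cite{WTP,YMA1}. For unrestricted placement, \cite{YMA2} characterizes it within a factor of about $2$, and exactly in some ranges. A recent converse for row-wise coded placements and small caches appears in \cite{Tun}.

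Non-uniform popularity has proved harder. The works \cite{NM,JTLC,ZLW} give order-optimal schemes, with a constant-factor gap for arbitrary popularity in \cite{ZLW}. Exact results are confined to special cases, such as two files with uncoded placement \cite{SQG}.

\subsection{Networks with Shared Caches}
Parrinello, \"Unsal and Elia \cite{PUE} found the exact optimal delay of a network with shared caches, as a function of the number of users at each cache. They also showed that $N_0$ antennas divide this delay by $N_0$ when every occupied cache has at least $N_0$ users. Their result assumes uncoded placement, worst-case demands, and at least as many files as users. Hachem, Karamchandani and Diggavi \cite{HKD} studied shared caches with several popularity levels. They divided the memory among the levels by a square-root rule and proved this order-optimal.

\paragraph*{Requests that change from symbol to symbol}
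The closest earlier formula is due to Lim, Wang and Gastpar \cite{LWG}. In their model each user has its own cache and draws a fresh request for every source symbol. They gave achievable rates for arbitrary popularity, and showed a gap of at most $4$ to the unrestricted optimum for uniform requests. The function $\Phi$ below has the form of the many-user limit of their decentralized rate.

\paragraph*{Current work}
We prove that this function, at a slightly larger memory, is a lower bound for all linear placements. We know of no earlier converse for coded placement that is asymptotically tight under general popularity.

Under uncoded placement one can count how many caches store or request each bit. A coded placement admits no such count. We replace the count by a canonical chain of subspaces, which moves by at most one level when one cache changes its requests. This stability allows us to average over the demands.

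We complement the converse with two schemes for a single round of requests, with a sharp result for uncoded placement under any association profile, and with an extension to multiple antennas. Nonlinear placements are not covered.

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. For a set $D$ of file indices, $W^D$ is the collection of those files. Entropies are measured in files. Along a sequence of networks, $a\ll b$ means $a/b\to0$.

\subsection{Paper Outline}
Section~\ref{sec:model} defines the model and Section~\ref{sec:results} states the results. The schemes are in Section~\ref{sec:schemes} and the converses in Section~\ref{sec:converse}. Section~\ref{sec:concl} concludes, and the Appendix contains the remaining proofs.

\section{System Model}\label{sec:model}
A server holds $N\ge2$ independent files $W^1,\dots,W^N$, each uniform on $\F_q^F$. It serves $K$ users with the help of $\Lambda$ caches of size $M$ files each, where $0<M<N$. We put $\gamma=M/N$. The designer chooses $q$ and $F$, and no relation between $K$ and $N$ is assumed.

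\paragraph{Cache placement}
A placement is \emph{linear} if the content $Z_\lambda$ of each cache $\lambda$ consists of at most $MF$ linear combinations of the $NF$ library symbols. It is \emph{uncoded} if each combination is a single symbol. The placement may depend on the popularity and on the profile defined next, but not on the association or the requests.

\paragraph{User-to-cache association}
Each user is then attached to one cache, which it reads at no cost. As in \cite{PUE}, the \emph{profile} $\Lc_1\ge\dots\ge\Lc_\Lambda\ge1$ lists the numbers of users at the caches in decreasing order. We put $K_r=\Lc_1+\dots+\Lc_r$ and $K_0=0$.

\paragraph{Content delivery}
Each user independently requests file $n$ with probability $p_n$, where $p_1\ge\dots\ge p_N>0$. Let $D_\lambda$ be the set of files requested at cache $\lambda$. The server knows the association and the requests. Its encoder and the users' decoders are arbitrary.

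On the \emph{shared link}, all users receive a message of $TF\log q$ bits, and $T$ is the delay. With \emph{$N_0$ antennas}, user $k$ receives $\sum_{l=1}^{N_0}h_{k,l}x_l+w_k$ in each slot, where $w_k$ is unit Gaussian noise and the input has power at most $P$. The matrices $(h_{k,l})$ are i.i.d.\ across slots, have a density on $\mathbb{C}^{K\times N_0}$ and finite second moments, and are known to all nodes. A transmission of $S$ slots has delay $T=S\log P/(F\log q)$, and $P\to\infty$.

\paragraph{Performance measure}
The delay is averaged over the requests and maximized over the associations with the given profile. Its infimum over sequences of schemes with vanishing error probability is denoted by $\Tl$ for linear placement and by $\Tu$ for uncoded placement. Thus $\Tl\le\Tu$.

\section{Main Results}\label{sec:results}
A cache with $L$ users requests file $n$ with probability $\alpha_n(L)=1-(1-p_n)^L$. Define
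\begin{equation}\label{eq:Phi}
\phi(\alpha,x)=\frac{\alpha(1-x)}{\alpha(1-x)+x},\qquad
\Phi(M,L)=\min\Big\{\sum_{n=1}^N\phi\big(\alpha_n(L),\gamma_n\big):\ \gamma_n\in[0,1],\ \sum_n\gamma_n\le M\Big\}.
\end{equation}
Let $\bar D=\sum_n\alpha_n(\Lc_1)\le\min\{\Lc_1,N\}$ be the mean number of distinct files requested at the busiest cache.

\subsection{The Shared Link}
The three theorems of this subsection hold for every popularity, every profile and all finite parameters. The first is the main result.

\begin{theorem}\label{thm:conv}
On the shared link with linear placement, for every $r\in[\Lambda]$,
\begin{equation}\label{eq:conv}
\Tl\ \ge\ \Phi\Big(M+\frac{N-M}{r+1},\ \Lc_r\Big).
\end{equation}
\end{theorem}
\emph{Proof.} See Section~\ref{sec:linconv}.

\begin{remark}
The extra memory in \eqref{eq:conv} cannot be reduced in general. Take uniform popularity, a uniform profile and $r=\Lambda$, and let $N\to\infty$ with $K$, $\Lambda$ and $\gamma$ fixed. The bound tends to $K(1-\gamma)/(1+\Lambda\gamma)$, which is achievable for integer $\Lambda\gamma$ \cite{PUE}.
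\end{remark}

For uncoded placement we can track the whole profile. Define
\begin{equation}\label{eq:Psi}
c_n(i)=\sum_{r=1}^{\Lambda}\Big[(1-p_n)^{K_{r-1}}-(1-p_n)^{K_r}\Big]\frac{\binom{\Lambda-r}{i}}{\binom{\Lambda}{i}},
\qquad
\Psi=\min\sum_{n=1}^N\sum_{i=0}^\Lambda x_{n,i}\,c_n(i),
\end{equation}
where the minimum is over $x_{n,i}\ge0$ with $\sum_ix_{n,i}=1$ for each $n$ and $\sum_{n,i}i\,x_{n,i}\le\Lambda M$.

\begin{theorem}\label{thm:unc}
On the shared link with uncoded placement,
\[
\Psi\ \le\ \Tu\ \le\ \Psi+\Lambda\sqrt{2^{\Lambda+1}\bar D}.
\]
Moreover $\Psi\le\Phi(M,\Lc_1)$.
\end{theorem}
\emph{Proof.} See Sections~\ref{sec:uncscheme} and~\ref{sec:uncconv}.

The error term above is exponential in $\Lambda$. A coded placement makes this dependence logarithmic.

\begin{theorem}\label{thm:coded}
On the shared link with linear placement, for every $0<\epsilon\le1$,
\[
\Tl\ \le\ (1+\epsilon)^3\big(\Phi(M,\Lc_1)+\bar D\big)+\frac{4\ln\Lambda}{\epsilon^3\gamma}.
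\]
\end{theorem}
\emph{Proof.} See Section~\ref{sec:codedscheme}.

These bounds meet asymptotically in two regimes.

\begin{corollary}\label{cor:main}
Consider a sequence of shared-link networks with arbitrary popularities, and write $\Phi=\Phi(M,\Lc_1)$. Suppose that $r\in[\Lambda]$ can be chosen with $r\gamma\to\infty$ and $\Lc_r/\Lc_1\to1$. (For a uniform profile this just says $\Lambda\gamma\to\infty$.) Then
\[
\Tl=(1+o(1))\,\Phi
\]
under either of the following conditions:
\begin{itemize}
\item[(a)] $\bar D\ll\Phi$ and $\ln\Lambda\ll\gamma\Phi$;
\item[(b)] $\bar D=O(\Phi)$ and $\Lambda^22^\Lambda\ll\Phi$.
\end{itemize}
Under (b) we also have $\Tu=(1+o(1))\Phi$, so uncoded placement is asymptotically optimal among linear placements.
\end{corollary}

\begin{corollary}\label{cor:zipf}
Let $p_n\propto n^{-a}$ with $0\le a<1$ fixed, and let each cache have $L$ users. If $\ln\Lambda\ll L\ll M\ll N\ll\Lambda M$, then on the shared link
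\[
\Tl=(1+o(1))\,\frac{4(1-a)}{(2-a)^2}\cdot\frac{LN}{M}.
\]
\end{corollary}
Both corollaries are proved in Section~\ref{app:cor}. The second is an instance of (a). Condition (b) holds, for example, for the same Zipf laws when $\gamma$ and $L/N$ are fixed and $\Lambda\le\frac12\log_2N$, since then $\Phi$ is of order $N$.

\subsection{Multiple Antennas}
\begin{theorem}\label{thm:ant}
With $N_0$ antennas and the fading model of Section~\ref{sec:model}, each lower bound $b$ on $\Tl$ or $\Tu$ in Theorems~\ref{thm:conv}--\ref{thm:coded} becomes $b/N_0$, and each upper bound $b$ becomes $b/N_0+1$. In particular, for fixed $N_0$, both corollaries hold with the delay divided by $N_0$.
\end{theorem}
\emph{Proof.} See Sections~\ref{sec:antscheme} and~\ref{sec:antconv}.

\begin{remark}[The model of \cite{LWG}]
The proof of Theorem~\ref{thm:conv} uses only the independence of the sets $D_\lambda$ and the probabilities $\Pr(n\in D_\lambda)$. It therefore applies to the file selection network of \cite{LWG}, if each source symbol is treated as a file. With $\Lambda$ users, no linear cache encoder achieves a rate below $\Phi\big(M+\frac{N-M}{\Lambda+1},1\big)$, while the rate in \cite[Thm.~5]{LWG} is at most $\Phi(M,1)$. The two agree as $\Lambda\to\infty$, for every fixed library and popularity.
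\end{remark}

\subsection{Interpretation of Results}
\subsubsection{The cost of a file}
Suppose that each cache stores a fraction $x$ of a file and requests it with probability $\alpha$. Then $\phi(\alpha,x)$ is the probability that a cache needs a given bit, divided by the probability
\[
s=\alpha+(1-\alpha)x
\]
that it needs or stores that bit. For $\alpha=x=\frac12$ the cost is $\frac13$. It is $\frac12$ for conventional multicasting, and also $\frac12$ for coded caching with many caches if requests at different caches are treated as distinct. We will use the elementary relations
\begin{equation}\label{eq:elem}
\phi=1-\frac xs,\qquad \frac{\partial\phi}{\partial x}=-\frac{\alpha}{s^2},\qquad \frac{\alpha}{\alpha+x}\le\frac\alpha s\le\phi+\alpha .
\end{equation}

\subsubsection{Which files to cache}
By \eqref{eq:elem}, the program \eqref{eq:Phi} is convex. For some $\nu>0$ its solution satisfies
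\[
\alpha_n+(1-\alpha_n)\gamma_n=\min\Big\{1,\ \max\big\{\alpha_n,\sqrt{\alpha_n/\nu}\big\}\Big\}.
\]
When $\alpha_n\ll\gamma_n\ll1$, this is the square-root rule of \cite{HKD}. The value $\nu=1$ occurs at $M=\sum_n\sqrt{\alpha_n}/(1+\sqrt{\alpha_n})$. Above this memory, the files with $\alpha_n\ge\nu$ are stored in full. Below it, the files with $\alpha_n\ge1/\nu$ get no memory at all, because a plain broadcast of such a file already serves many caches.

\subsubsection{The role of the profile}
For uniform popularity and $N\to\infty$, the bracket in \eqref{eq:Psi} is asymptotic to $\Lc_r/N$, and $\Psi$ reduces to the formula of \cite{PUE}. Under the hypotheses of Corollary~\ref{cor:main}, only the largest load matters to first order.

\section{Coded Caching Schemes}\label{sec:schemes}
Both shared-link schemes work over every sufficiently large prime field, with $F$ independent of the field, and have linear decoders. Irrational memory fractions are handled by approximation.

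\subsection{The Scheme with Uncoded Placement}\label{sec:uncscheme}
This is a partial-clique code \cite{BK}. The grouping of subfiles corresponds to the symbol-wise scheme of \cite{LWG}. Here the averaging takes place across files, and the caches may be unequally loaded.

\subsubsection{Placement}
Take a minimizer in \eqref{eq:Psi}. Split $W^n$ into subfiles $W^n_\Tc$, $\Tc\subseteq[\Lambda]$, of size $x_{n,|\Tc|}/\binom{\Lambda}{|\Tc|}$, and store $W^n_\Tc$ in the caches of $\Tc$. By symmetry every cache holds at most $M$ files, and we may assume that cache $\lambda$ has load $\Lc_\lambda$.

\subsubsection{Delivery}
Let $S_n=\{\lambda:n\in D_\lambda\}$, and assign $W^n_\Tc$ to the \emph{class} $Q=S_n\cup\Tc$. For $\lambda\in Q$, let $B_{\lambda,Q}$ be the total size of the subfiles of class $Q$ that cache $\lambda$ does not store. For each nonempty $Q$, the server encodes the class with a systematic MDS code and sends parities of total size $\max_{\lambda\in Q}B_{\lambda,Q}$. Every user at a cache in $Q$ recovers the whole class. Each subfile requested at $\lambda$ lies in a class that contains $\lambda$, so all requests are met.

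\subsubsection{Calculation of delay}
Write $\alpha_{\mu,n}=\alpha_n(\Lc_\mu)$. Then
\[
\E B_{\lambda,Q}=\sum_n\prod_{\mu\notin Q}(1-\alpha_{\mu,n})\sum_{\Tc\subseteq Q\setminus\{\lambda\}}|W^n_\Tc|\prod_{\mu\in Q\setminus\Tc}\alpha_{\mu,n}.
\]
Let $\lambda<\lambda'$ lie in $Q$. Exchanging $\lambda$ and $\lambda'$ in $\Tc$ maps each term of $\E B_{\lambda',Q}$ to a term of $\E B_{\lambda,Q}$ that is at least as large. So the mean is largest for $\lambda=\min Q$.

Let $R_n=\min S_n$, with $R_n=\infty$ if $S_n$ is empty. The bracket in \eqref{eq:Psi} equals $\Pr(R_n=r)$. The subfile $W^n_\Tc$ is counted in $\sum_QB_{\min Q,Q}$ exactly when $R_n<\infty$ and $\Tc\cap[R_n]=\emptyset$. Therefore
\[
\sum_Q\max_{\lambda\in Q}\E B_{\lambda,Q}=\Psi .
\]

To bound the fluctuations, fix $\lambda$ and delete one user. The vector $(B_{\lambda,Q})_Q$ changes only if that user was the only one at its cache to request its file. In that case the contribution of one file changes. Both the old and the new contribution are nonnegative vectors of sum at most $1$, so the squared Euclidean change is at most $2$. The expected number of such users is at most $\Lambda\bar D$. The Efron--Stein inequality \cite{BLM} gives $\sum_Q\operatorname{Var}B_{\lambda,Q}\le2\Lambda\bar D$. By Cauchy--Schwarz,
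\[
\E T\le\Psi+\sum_Q\Big(\sum_{\lambda\in Q}\operatorname{Var}B_{\lambda,Q}\Big)^{1/2}\le\Psi+\Lambda\sqrt{2^{\Lambda+1}\bar D}.
\]

Finally, let $(x_{n,i})_i$ be the binomial distribution with parameters $\Lambda$ and $\gamma_n$. Then $\sum_ix_{n,i}c_n(i)=\sum_{r\le\Lambda}\Pr(R_n=r)(1-\gamma_n)^r$. The variable $R_n$ stochastically dominates a geometric variable of parameter $\alpha=\alpha_n(\Lc_1)$. So this sum is at most $\sum_{r\ge1}\alpha(1-\alpha)^{r-1}(1-\gamma_n)^r=\phi(\alpha,\gamma_n)$, and $\Psi\le\Phi(M,\Lc_1)$ follows. \qed

\subsection{Scheme Example: $N=\Lambda=3$, $M=1$}\label{sec:example}
Split each file into thirds $W^n_1,W^n_2,W^n_3$, one for each cache. Let $D_1=\{1,2\}$, $D_2=\{1,3\}$ and $D_3=\{2,3\}$. The class $\{1,2\}$ consists of $W^1_1$ and $W^1_2$ and needs one parity, as does each of the other two classes of size two. The class $\{1,2,3\}$ consists of $W^1_3,W^2_2,W^3_1$ and needs two parities. The delay is $5/3$, compared with $2$ for six distinct requests.

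\subsection{The Scheme with Coded Placement}\label{sec:codedscheme}
Yao and Jafar \cite{YJ} obtained a rate of the following form for many users with generic linear side information and generic linear demands. We need it for demands that are files, and give a direct construction.

\begin{lemma}\label{lem:group}
For a library of $N'$ files and any number of caches of rational size $M'>0$, there is a linear placement with the following property. For every $\ell\le N'$, any demand with at most $\ell$ distinct files per cache can be served with delay $N'\ell/(\ell+M')$.
\end{lemma}
\emph{Proof.} See Section~\ref{app:group}.

To prove Theorem~\ref{thm:coded}, write $\alpha_n=\alpha_n(\Lc_1)$ and let $(\gamma_n)$ attain $\Phi(M,\Lc_1)$. Put
\[
\gamma_n'=\frac{\gamma_n+\epsilon\gamma}{1+\epsilon},\qquad \sigma_n=\alpha_n+\gamma'_n,\qquad b_j=\frac{\epsilon\gamma}{2}(1+\epsilon)^j\quad(j\ge0).
\]
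Then $\sum_n\gamma_n'\le M$ and $\sigma_n\ge b_0$. Apply Lemma~\ref{lem:group} to each nonempty group $I_j=\{n:b_j\le\sigma_n<b_{j+1}\}$, with memory $M_j=\sum_{n\in I_j}\gamma_n'$.

Let $a_j=\sum_{n\in I_j}\alpha_n$ and $\ell_j=\max_\lambda|D_\lambda\cap I_j|$. For fixed $\lambda$, the indicators of the events $n\in D_\lambda$ are negatively associated \cite{DR}. Hence $\E e^{\epsilon|D_\lambda\cap I_j|}\le e^{(e^\epsilon-1)a_j}$. Since $e^\epsilon-1\le\epsilon+\epsilon^2$, we get
\[
\E\ell_j\le\bar\ell_j:=(1+\epsilon)a_j+\frac{\ln\Lambda}{\epsilon}.
\]
By concavity in $\ell$, the mean delay of group $j$ is at most
\[
\frac{|I_j|\bar\ell_j}{\bar\ell_j+M_j}\le\frac{|I_j|\bar\ell_j}{a_j+M_j}\le\frac{\bar\ell_j}{b_j}.
\]
For $n\in I_j$ we have $(1+\epsilon)^2b_j\ge\alpha_n+\gamma_n$, and $\sum_j1/b_j\le4/(\epsilon^2\gamma)$. Summing over the groups,
\[
\E T\le(1+\epsilon)^3\sum_n\frac{\alpha_n}{\alpha_n+\gamma_n}+\frac{4\ln\Lambda}{\epsilon^3\gamma}.
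\]
The last relation in \eqref{eq:elem} completes the proof. \qed

\subsection{Extension to $N_0$ Antennas}\label{sec:antscheme}
We convert either scheme, with delay $T$ for a given demand, into one with delay arbitrarily close to $T/N_0+1$. Monomials in the channel gains are the standard tool of interference alignment \cite{CJ}. They were used for multicast delivery in \cite{HND} and for computation in \cite{NW}. Here we combine them with the product rule for derivatives.

Write the shared-link message as $(x_1,\dots,x_{N_0})$ with $x_l\in\F_q^m$ and $m=TF/N_0$, repeating the scheme $N_0$ times if necessary. Decoding is linear, so user $k$ needs only $\sum_lU_{k,l}x_l$ for some $F\times m$ matrices $U_{k,l}$.

Introduce indeterminates $\xi_{k,l}$, and let $J_d$ be the number of monomials of degree at most $d$ in them. Apply the scheme to $J_d$ disjoint segments of the files, and use the resulting messages as the coefficients of vector polynomials $x_l(\xi)$ of degree at most $d$. With $\mathcal D=\sum_{k,l}U_{k,l}\,\partial/\partial\xi_{k,l}$,
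\[
\mathcal D\Big(\sum_l\xi_{k,l}\,x_l\Big)-\sum_l\xi_{k,l}\,\mathcal Dx_l=\sum_lU_{k,l}\,x_l .
\]
The vectors $x_l$ and $\mathcal Dx_l$ have $m$ and $F$ entries. So it suffices to perform the following task $m+F$ times: given scalar polynomials $g_1,\dots,g_{N_0}$ over $\F_q$ of degree at most $d$, convey $\sum_l\xi_{k,l}g_l$ to each user $k$.

Fix a small $\eta>0$, and let $B$ be the largest integer with $(N_0q)^B\le P^{1/2-2\eta}$. Take $2B$ instances of the task, from further disjoint segments. Lift their coefficients to $\{0,\dots,q-1\}$, and use them as the base-$N_0q$ digits of the real and imaginary parts of Gaussian integers. This gives complex polynomials $\tilde g_l$. In each of $J_{d+1}$ slots, antenna $l$ sends $P^\eta\tilde g_l$ evaluated at the current channel matrix. The server stays silent if this would exceed the power $P$, an event of vanishing probability.

User $k$ observes noisy values of $P^\eta\sum_l\xi_{k,l}\tilde g_l$ at $J_{d+1}$ random points. The interpolation matrix is almost surely invertible, and its law does not depend on $P$. So inversion and rounding recover the coefficients with probability tending to one. Each coefficient is a sum of at most $N_0$ transmitted coefficients, so no carries occur, and reducing the digits modulo $q$ completes the task. As $P\to\infty$ the delay tends to
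\[
\Big(\frac{T}{N_0}+1\Big)\frac{J_{d+1}}{J_d}\cdot\frac{\log(N_0q)}{(1-4\eta)\log q}.
\]
Letting $d,q\to\infty$ and $\eta\to0$ proves the upper bounds in Theorem~\ref{thm:ant}. \qed

\section{Information Theoretic Converse}\label{sec:converse}
Information quantities are evaluated for fixed requests, and $\E$ averages over the requests. Let $\Omega$ denote the library and $X$ the transmission. We use only two properties of $X$:
\begin{equation}\label{eq:X}
I(X;\Omega)\le T,\qquad \sum_\lambda H(W^{D_\lambda}\mid X,Z_\lambda)\le\delta .
\end{equation}
By Fano's inequality, $\delta\to0$ with the error probability.

\subsection{Proof of Theorem~\ref{thm:conv}}\label{sec:linconv}
Fix an association, keep only the $r$ busiest caches, and rename $r$ as $\Lambda$. Put $\alpha_n=\alpha_n(\Lc_\Lambda)<1$ and $\rho_n=\alpha_n/(1-\alpha_n)$. Then $\rho_1\ge\dots\ge\rho_N>0$, and for every cache
\begin{equation}\label{eq:odds}
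\Pr(n\in D_\lambda)\ge\rho_n\Pr(n\notin D_\lambda).
\end{equation}

\paragraph*{Subspaces}
Regard $\Omega$ as the space of linear forms in the library symbols. Identify a subspace $E\subseteq\Omega$ with the random variable that lists the values of its forms, so that $H(E)=\dim E/F$. Files and caches are subspaces, and so is
\[
A_\lambda=Z_\lambda+W^{D_\lambda},
\]
which contains everything that cache $\lambda$ stores or requests.

A function $f$ of a subspace is \emph{supermodular} if $f(E)+f(E')\le f(E+E')+f(E\cap E')$. For any random variable $Y$, the function $E\mapsto I(Y;E)=H(E)-H(E\mid Y)$ is nondecreasing and supermodular. Indeed, $H(E)$ satisfies the defining relation with equality, and $H(E\mid Y)$ is submodular.

\paragraph*{Sorting the library by multiplicity}
Let $g(E)=\sum_\lambda H(E\cap A_\lambda)=\sum_\lambda I(A_\lambda;E)$. For real $\theta$, the maximizers of the supermodular function
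\begin{equation}\label{eq:obj}
g(E)-\theta H(E)
\end{equation}
are closed under intersection. Let $E_\theta$ be the smallest one. It stands for the part of the library that is stored or requested at more than $\theta$ caches. Let $E^\lambda_\theta$ be defined in the same way with the term of cache $\lambda$ omitted from $g$. Note that $E^\lambda_\theta$ does not depend on $D_\lambda$.

The chain $(E_\theta)$ is a Harder--Narasimhan filtration \cite{HN}, and the next lemma rests on the monotonicity argument of Topkis \cite{Top}.

\begin{lemma}\label{lem:chain}
\begin{itemize}
\item[(i)] There are subspaces $\Omega=G_0\supsetneq\dots\supsetneq G_m=0$ and numbers $0\le\theta_1<\dots<\theta_m\le\Lambda$ such that $E_\theta=G_j$ with $j=|\{i:\theta_i\le\theta\}|$. Both $G_{i-1}$ and $G_i$ maximize \eqref{eq:obj} at $\theta=\theta_i$.
\item[(ii)] If $\theta<1$, then $A_\lambda\subseteq E_\theta$ for all $\lambda$.
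\item[(iii)] $E_\theta\subseteq E^\lambda_{\theta-1}\subseteq E_{\theta-1}$ for all $\theta$ and $\lambda$.
\end{itemize}
\end{lemma}
\emph{Proof.} See Section~\ref{app:chain}.

The following lemma says that information about the layer between $G_i$ and $G_{i-1}$ can serve at most $\theta_i$ caches, even if it is nonlinear. It is an entropic Brascamp--Lieb inequality; see \cite{BCCT,CC,Chr} for such inequalities and their reduction to subspaces or subgroups. We include a direct proof.

\begin{lemma}\label{lem:BL}
For every random variable $Y$ and every $\theta$,
\[
\sum_\lambda I(Y;A_\lambda\mid E_\theta)\le\sum_{i:\theta_i\le\theta}\theta_i\,I(Y;G_{i-1}\mid G_i).
\]
\end{lemma}
\emph{Proof.} See Section~\ref{app:BL}.

\paragraph*{Lower bounding the delay of one demand}
Define the demand that remains once $E_\theta$ is revealed:
\[
u(\theta)=\sum_\lambda H(W^{D_\lambda}\mid Z_\lambda,E_\theta).
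\]
By \eqref{eq:X}, $u(\theta)\le\sum_\lambda I(X;A_\lambda\mid E_\theta)+\delta$. By Lemma~\ref{lem:chain}(ii), $u(\theta)=0$ for $\theta<1$. Apply Lemma~\ref{lem:BL} with $Y=X$ and integrate against $\theta^{-2}$ over $[1,\infty)$:
\begin{equation}\label{eq:int}
\int_0^\infty\frac{u(\theta)}{\theta^2}\,d\theta\le\sum_iI(X;G_{i-1}\mid G_i)+\delta=I(X;\Omega)+\delta\le T+\delta .
\end{equation}

We now bound $u$ from below in two ways. Both use the share of file $n$ in layer $i$,
\[
\omega_{n,i}=I(W^n;G_{i-1}\mid W^{[n-1]},G_i)\ge0 .
\]
By the chain rule, $\sum_i\omega_{n,i}=1$ and $\sum_n\omega_{n,i}=H(G_{i-1})-H(G_i)$.

\paragraph*{A bound from the cache size}
By Lemma~\ref{lem:chain}(i), $g(G_{i-1})-g(G_i)=\theta_i\sum_n\omega_{n,i}$. Also $\sum_\lambda H(A_\lambda\mid E_\theta)=g(\Omega)-g(E_\theta)$. Subtracting $\sum_\lambda H(Z_\lambda\mid E_\theta)\le\Lambda M$ gives
\begin{equation}\label{eq:mem}
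u(\theta)\ge\sum_n\sum_{i:\theta_i\le\theta}\theta_i\,\omega_{n,i}-\Lambda M .
\end{equation}

\paragraph*{A bound from the randomness of the requests}
The subspace $E_\theta$ depends on $D_\lambda$, so we first pass to $E^\lambda_{\theta-1}$. This is a leave-one-out argument, as used for stable learning algorithms \cite{BE}. Fix $\lambda$ and $\theta$, and put
\[
v_n=H(W^n\mid W^{[n-1]},Z_\lambda,E^\lambda_{\theta-1}),
\]
which is independent of $D_\lambda$. The two inclusions of Lemma~\ref{lem:chain}(iii) give, respectively,
\[
H(W^{D_\lambda}\mid Z_\lambda,E_\theta)\ge\sum_{n\in D_\lambda}v_n,
\qquad
H(W^n\mid W^{[n-1]},A_\lambda,E_{\theta-1})\le\mathbf 1\{n\notin D_\lambda\}\,v_n .
\]
Take expectations, use \eqref{eq:odds}, and sum over $\lambda$:
\begin{equation}\label{eq:loo}
\E u(\theta)\ge\E\sum_n\rho_n\sum_\lambda H(W^n\mid W^{[n-1]},A_\lambda,E_{\theta-1}).
\end{equation}
Next apply Lemma~\ref{lem:BL} with $Y=W^{[k]}$. Since $H(W^{[k]}\mid E_{\theta-1})=\sum_{n\le k}\sum_{i:\theta_i\le\theta-1}\omega_{n,i}$, it yields
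\[
\sum_\lambda H(W^{[k]}\mid A_\lambda,E_{\theta-1})\ge\sum_{n\le k}\ \sum_{i:\theta_i\le\theta-1}(\Lambda-\theta_i)\,\omega_{n,i}.
\]
Multiply by $\rho_k-\rho_{k+1}\ge0$, where $\rho_{N+1}=0$, and sum over $k$. The left side becomes the double sum in \eqref{eq:loo}. Hence
\begin{equation}\label{eq:dem}
\E u(\theta)\ge\E\sum_n\rho_n\sum_{i:\theta_i+1\le\theta}(\Lambda-\theta_i)\,\omega_{n,i}.
\end{equation}

\paragraph*{Combining the two bounds}
Fix $\nu>0$ and put $\tau=(\Lambda+1)/\nu$. In \eqref{eq:int}, use \eqref{eq:dem} for $\theta<\tau$ and \eqref{eq:mem} for $\theta\ge\tau$. This gives
\[
\E T+\delta+\frac{\Lambda M}{\tau}\ge\E\sum_{n,i}\omega_{n,i}\bigg[\rho_n(\Lambda-\theta_i)\Big(\frac1{\theta_i+1}-\frac1\tau\Big)^{+}+\min\Big\{\frac{\theta_i}{\tau},1\Big\}\bigg].
\]
Add $N/\tau=\sum_{n,i}\omega_{n,i}/\tau$ to both sides. With $M^+=\frac{\Lambda M+N}{\Lambda+1}$ and $s_i=\frac{\theta_i+1}{\Lambda+1}\in(0,1]$, we obtain
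\begin{equation}\label{eq:lag}
\E T+\delta+\nu M^+\ge\E\sum_{n,i}\omega_{n,i}\,\psi_n(s_i),
\qquad
\psi_n(s)=\rho_n(1-s)\Big(\frac1s-\nu\Big)^++\min\{\nu s,1\}.
\end{equation}

Let $C_n=\min_{0\le x\le1}[\phi(\alpha_n,x)+\nu x]$. Taking $x=0$ shows $C_n\le1$. We claim that $\psi_n(s)\ge C_n$ on $(0,1]$.
\begin{itemize}
\item If $\nu s\ge1$, then $\psi_n(s)=1$.
\item If $\nu s<1$ and $s<\alpha_n$, then $\rho_n(1-s)\ge s$, so $\psi_n(s)\ge(1-\nu s)+\nu s=1$.
\item If $\nu s<1$ and $s\ge\alpha_n$, put $x=(s-\alpha_n)/(1-\alpha_n)\in[0,1]$. Then $\rho_n(1-s)=s-x$, so $\psi_n(s)=1-x/s+\nu x=\phi(\alpha_n,x)+\nu x$.
\end{itemize}
Since $\sum_i\omega_{n,i}=1$, inequality \eqref{eq:lag} gives $\E T+\delta\ge\sum_nC_n-\nu M^+$. By Lagrange duality for the convex program \eqref{eq:Phi}, the supremum of the right side over $\nu>0$ is $\Phi(M^+,\Lc_\Lambda)$. Letting $\delta\to0$ proves \eqref{eq:conv}. \qed

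\subsection{Proof of the Converse for Theorem~\ref{thm:unc}}\label{sec:uncconv}
Here the argument of \cite{PUE}, which visits the caches in order of load, is enough. Fix an uncoded placement, and let $x_{n,i}$ be the fraction of file $n$ stored in exactly $i$ caches. These numbers are feasible in \eqref{eq:Psi}.

For a permutation $\pi$ of $[\Lambda]$, give cache $\pi(r)$ the load $\Lc_r$. Expand $I(X;\Omega)$ along $Z_{\pi(1)},W^{D_{\pi(1)}},Z_{\pi(2)},W^{D_{\pi(2)}},\dots$ and use \eqref{eq:X}:
\[
T+\delta\ge\sum_rH\big(W^{D_{\pi(r)}}\mid Z_{\pi(1)},\dots,Z_{\pi(r)},W^{D_{\pi(1)}\cup\dots\cup D_{\pi(r-1)}}\big).
\]
If $\pi(r)$ is the first cache to request file $n$, that file contributes the size of its part stored in none of $\pi(1),\dots,\pi(r)$. For uniformly random $\pi$, a given set of $i$ caches avoids these $r$ caches with probability $\binom{\Lambda-r}{i}/\binom\Lambda i$. Averaging over the requests and over $\pi$ gives $\sum_{n,i}x_{n,i}c_n(i)\ge\Psi$. \qed

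\subsection{Proof of the Converse for Theorem~\ref{thm:ant}}\label{sec:antconv}
Consider a transmission of $S$ slots. Let $X$ consist of the channel matrices and of the inputs rounded to Gaussian integers. The rounded inputs have entropy at most $SN_0\log P+O(S)$ bits, so $I(X;\Omega)\le N_0T+o(1)$. Given $X$, a user's output is a noisy observation of the bounded rounding error. It therefore carries $O(S)$ further bits, which is $o(1)$ files. Thus \eqref{eq:X} holds with $N_0T+o(1)$ in place of $T$ and with $\delta\to0$, and both converses apply. \qed

\subsection{Example}
For an uncoded placement, $E_\theta$ is spanned by the subfiles whose class $Q$ has more than $\theta$ elements. The integral in \eqref{eq:int} then charges the subfile $W^n_\Tc$ a fraction $|Q\setminus\Tc|/|Q|$ of its size. In Section~\ref{sec:example}, six subfiles are charged $\frac12$ and three are charged $\frac23$. The bound is $\frac13(3+2)=\frac53$, which matches the scheme.

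\section{Conclusions}\label{sec:concl}
For arbitrary file popularity, one water-filling function bounds the average delay of every linear placement. It gives the optimal delay to first order under the conditions of Corollary~\ref{cor:main}, and with a fixed number $N_0$ of antennas this delay is divided by $N_0$.

Several cases remain open. The converse does not cover nonlinear placement. For linear placement the bounds need not meet when there are few caches, when a few caches are much busier than all others, or when each cache has few users, as in the classical single-round problem with dedicated caches. The schemes also need very large files, and we have not tried to reduce their size.

\section{Appendix}
\subsection{Proof of Lemma~\ref{lem:group}}\label{app:group}
Cutting each file into equal pieces, and treating the pieces as files, we may assume that $M'$ is an integer. Let $R$ be a common multiple of $M'+1,\dots,M'+N'$. Let $\Gamma$ be the free $\Z_R$-module with basis $e_{\lambda,a,n}$, where $\lambda\in[\Lambda]$, $0\le a<M'$ and $n\in[N']$. Index the symbols of each file by $\Gamma$. Cache $\lambda$ stores
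\[
Z_{\lambda,a}(z)=\sum_{n}c_{\lambda,a,n}(z)\,W^n(z+e_{\lambda,a,n}),\qquad 0\le a<M',\ z\in\Gamma,
\]
with coefficients to be chosen. This takes $M'$ files of memory.

Given a demand with $\ell\ge1$, enlarge each $D_\lambda$ to exactly $\ell$ files, say $n_{\lambda,0},\dots,n_{\lambda,\ell-1}$. Define a homomorphism $\chi:\Gamma\to\Z_{\ell+M'}$ by
\[
\chi(e_{\lambda,a,n})=\begin{cases}\ell+a-j,&n=n_{\lambda,j},\\0,&n\notin D_\lambda.\end{cases}
\]
It takes the value $1$, so it is onto. The server sends $W^n(z)$ for all $n$ and all $z$ with $\chi(z)\in\{0,\dots,\ell-1\}$. The delay is $N'\ell/(\ell+M')$.

The users of cache $\lambda$ take the equations $Z_{\lambda,a}(z)$ with $\chi(z)\in\{0,\dots,\ell-1\}$. In these, every term from a file outside $D_\lambda$ has been transmitted. The unknowns are the symbols $W^{n_{\lambda,j}}(z')$ with $\chi(z')\in\{\ell,\dots,\ell+M'-1\}$.

Match the equation $(a,z)$ with its term from file $n_{\lambda,j}$, where $j=\chi(z)$. The index $z'$ of this term has $\chi(z')=\ell+a$, so the term is an unknown, and $(j,z')$ determines $(a,z)$. This is a bijection between equations and unknowns. The nonzero entries of the square system are distinct coefficients $c$, so its determinant is a nonzero polynomial in them over every field. There are finitely many demands and caches. Hence, over a large enough field, one choice of coefficients makes all these determinants nonzero. \qed

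\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
We use one comparison. Let $f$ be supermodular with smallest maximizer $E$, let $f'-f$ be nondecreasing, and let $E'$ maximize $f'$. Then
\[
f(E\cap E')-f(E)\ge f(E')-f(E+E')\ge f'(E')-f'(E+E')\ge0 .
\]
So $E\cap E'$ maximizes $f$, and $E\subseteq E'$.

(i) By the comparison, $E_\theta$ shrinks as $\theta$ grows. It equals $\Omega$ for $\theta<0$ because $g$ is nondecreasing, and it equals $0$ for $\theta\ge\Lambda$ because $g(E)\le\Lambda H(E)$. There are finitely many subspaces. So for $\theta'$ slightly above $\theta$, the maximizer at $\theta'$ is the maximizer at $\theta$ of least dimension, namely $E_\theta$. Thus $E_\theta$ is a right-continuous step function. At a jump, both adjacent values are maximizers by continuity of \eqref{eq:obj} in $\theta$.

(ii) We have $g(E+A_\lambda)-g(E)\ge H(A_\lambda)-H(E\cap A_\lambda)=H(E+A_\lambda)-H(E)$. If $\theta<1$ and $A_\lambda\not\subseteq E$, adding $A_\lambda$ to $E$ therefore strictly increases \eqref{eq:obj}.

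(iii) Passing from the objective of $E_\theta$ to that of $E^\lambda_{\theta-1}$ adds $H(E)-H(E\cap A_\lambda)=H(E\mid A_\lambda)$. Passing from there to the objective of $E_{\theta-1}$ adds $H(E\cap A_\lambda)$. Both are nondecreasing in $E$, so the comparison applies. \qed

\subsection{Proof of Lemma~\ref{lem:BL}}\label{app:BL}
Fix $i$. For subspaces $E$ between $G_i$ and $G_{i-1}$, put $f(E)=I(Y;E\mid G_i)$ and $h(E)=H(E\mid G_i)$. Let $B_\lambda=(A_\lambda+G_i)\cap G_{i-1}$. Supermodularity of $I(Y;\cdot)$, applied to $A_\lambda+G_i$ and $G_{i-1}$, gives
\[
I(Y;A_\lambda\mid G_i)-I(Y;A_\lambda\mid G_{i-1})\le f(B_\lambda).
\]
Since $I(Y;A_\lambda\mid G_0)=0$, the lemma follows by summing over $i$ once we show
\begin{equation}\label{eq:layer}
\sum_\lambda f(B_\lambda)\le\theta_i\,f(G_{i-1}).
\end{equation}

For $G_i\subseteq E\subseteq G_{i-1}$, the modular law gives $E\cap B_\lambda=(E\cap A_\lambda)+G_i$. As $G_i$ maximizes \eqref{eq:obj} at $\theta_i$,
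\begin{equation}\label{eq:ss}
\sum_\lambda h(E\cap B_\lambda)=g(E)-g(G_i)\le\theta_i\,h(E).
\end{equation}

We build a random decreasing chain $(V_j)_{j\in\Z}$. Initially $V_j=G_{i-1}$ for $j\le0$ and $V_j=G_i$ for $j\ge1$. In each step, draw $B$ uniformly from $B_1,\dots,B_\Lambda$ and replace every $V_j$ by
\[
V_j'=V_j+(V_{j-1}\cap B).
\]
The chain stays decreasing, and after $k$ steps $V_j=G_i$ for $j>k$. In the rest of this proof, $\E$ refers to these draws. The two summands of $V_j'$ intersect in $V_j\cap B$, so
\[
f(V_j')-f(V_j)\ge f(V_{j-1}\cap B)-f(V_j\cap B),
\]
with equality when $f$ is replaced by $h$. Summing over $j\ge1$, each step increases $\sum_{j\ge1}f(V_j)$ by at least $f(B)$. After $k$ steps,
\begin{equation}\label{eq:gain}
\frac k\Lambda\sum_\lambda f(B_\lambda)\le\E\sum_{j=1}^kf(V_j).
\end{equation}

For $y>1$, consider $\Theta=\sum_{j\in\Z}y^jh(V_j)$, which is finite. One step increases it by $(y-1)\sum_jy^jh(V_j\cap B)$. By \eqref{eq:ss}, the conditional mean of this increase is at most $(y-1)s\Theta$, where $s=\theta_i/\Lambda$. So $\E\Theta=O(e^{(y-1)sk})$ after $k$ steps.

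Given $s'>s$, choose $y$ with $s'\ln y>(y-1)s$. If $V_j\ne G_i$, then $\Theta\ge y^j/F$. By Markov's inequality, with probability tending to one as $k\to\infty$, we have $V_j=G_i$ for all $j\ge s'k$. The right side of \eqref{eq:gain} is therefore at most $(s'k+o(k))f(G_{i-1})$. Dividing by $k$, letting $k\to\infty$ and then $s'\downarrow s$ proves \eqref{eq:layer}. \qed

\subsection{Proof of Corollaries~\ref{cor:main} and~\ref{cor:zipf}}\label{app:cor}
Let $(\gamma_n)$ attain $\Phi_r=\Phi(M,\Lc_r)$ with Lagrange multiplier $\nu$. Write $\alpha_n=\alpha_n(\Lc_r)$ and $s_n=\alpha_n+(1-\alpha_n)\gamma_n$. Whenever $\gamma_n>0$ we have $\nu\le\alpha_n/s_n^2$. By \eqref{eq:elem},
\[
\nu M=\sum_n\nu\gamma_n\le\sum_n\frac{\alpha_n}{s_n}\le\Phi_r+\bar D .
\]
Since $(N-M)/(r+1)\le M/(r\gamma)$, Theorem~\ref{thm:conv} and convexity in $M$ give
\[
\Tl\ge\Phi_r-\frac{\Phi_r+\bar D}{r\gamma}.
\]
The maps $L\mapsto\alpha_n(L)$ and $\alpha\mapsto\phi(\alpha,x)$ are nonnegative, nondecreasing and concave. Hence $(\Lc_r/\Lc_1)\Phi\le\Phi_r\le\Phi$. Under either condition $\bar D=O(\Phi)$, so $\Tl\ge(1-o(1))\Phi$.

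The matching upper bound follows from Theorem~\ref{thm:coded} under (a), with $\epsilon\to0$ slowly, and from Theorem~\ref{thm:unc} under (b). In both cases $\Phi\to\infty$, so the additive $1$ in Theorem~\ref{thm:ant} is negligible.

For Corollary~\ref{cor:zipf}, put $\Sigma=\sum_n\sqrt{p_n}$, so that $\Sigma^2\sim4(1-a)N/(2-a)^2$. The choice $\gamma_n=\min\{1,M\sqrt{p_n}/\Sigma\}$ gives $\Phi\le L\Sigma^2/M$. Conversely, \eqref{eq:elem} and Cauchy--Schwarz give
\[
\Phi+\bar D\ge\frac{\big(\sum_n\sqrt{\alpha_n(L)}\big)^2}{M+\bar D}.
\]
Since $L\ll N$, we have $\alpha_n(L)\sim Lp_n$ uniformly over $n\ge cN$, for each fixed $c>0$. So the numerator is asymptotic to $L\Sigma^2$. As $\bar D\le L\ll M\ll N$, it follows that $\Phi\sim L\Sigma^2/M$. Condition (a) then holds with $r=\Lambda$. \qed

\end{document}
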